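# A POLYNOMIAL CONTROL PROBLEM WHOSE HIGH ORDER VARIATIONS HAVE NO COMMON MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krener's high order maximal principle supplies one multiplier for the leading derivatives of all control variations. We consider variations which depend continuously on their duration $s$, can be moved along the trajectory, and displace the state by $O(s^h)$, but whose $h$th derivative exists only along sequences $s_j\to0$. For smooth problems with fixed terminal time and any sequence $\rho_j\to0$, we show that one multiplier serves for all such derivatives with $s_j^h=O(\rho_j)$ and $\rho_j=o(s_j^{h-1})$. Our main result is that this range is sharp. For each $\delta>0$ there are an order $h$ and a polynomial problem, with one bounded control and one terminal constraint, for which the statement is false with $h-1-\delta$ in place of $h-1$. In particular, the unique minimizer of this problem has no multiplier valid at all scales. The system is not small-time locally controllable, yet no half-space contains its small-time reachable set to first order.

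**1. Introduction.** Suppose that a point $x^e$ minimizes a function $y_0$ on a set $\mathcal A\subseteq\mathbb R^n$ subject to constraints $y_1=\cdots=y_m=0$, and that $\mathcal A$ contains a continuous curve $x(s)=x^e+O(s^h)$. The quotient $s^{-h}(x(s)-x^e)$ need not converge as $s\downarrow0$, but it has cluster points, which we call *derived vectors*. If $m=0$, then every derived vector $b$ gives the necessary condition $dy_0\,b\ge0$. If $m>0$, one looks for a nonzero $\nu=(\nu_0,\dots,\nu_m)$ with $\nu_0\le0$ such that

$$\sum_{i=0}^m\nu_i\,dy_i(x^e)\,b\le0\tag{1.1}$$

for every $b$. This requires some way of adding the curves to one another.

When $\mathcal A$ is the reachable set of a control system, curves are added by performing one control variation after another. Krener [10] used this to prove the high order maximal principle (HMP). It asserts (1.1) for the $h$th derivatives of variations which are smooth in $s$ and whose lower derivatives vanish on an interval of the trajectory. Larger classes of variations were admitted by Knobloch [9], Bressan [6], Bianchini and Stefani [5] and Sussmann [12], and the corresponding tangent vectors at an equilibrium are treated by Kawski [8]. Bianchini and Kawski [4] showed that the freedom to move a variation along the trajectory cannot be given up: without it, the cone of variational vectors may fail to be convex.

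The variational vectors in these works are limits as the parameter tends to zero through all values. We ask whether that hypothesis can be given up. It is not needed when $m=0$, and one might expect polynomial systems to be too rigid for it to matter. However, reachable sets need not be subanalytic [11], so the curve selection lemma is not available to turn sequences into curves.

The answer depends on how far apart the sequences lie. A variation of duration $s$ and effect $s^h$ can be repeated $o(1/s)$ times within a time that tends to zero. It therefore gives access to displacements of every size between $s^h$ and $o(s^{h-1})$. Theorem 2.1 says that derived vectors for which these ranges overlap have a common multiplier. Its proof combines the fixed point argument of [10] with the repetition of variations, a device which we take from Kawski [7] and from Agrachev and Gamkrelidze [1].

The main result, Theorem 2.3, is that these ranges cannot be widened by any fixed power of $s$. We construct a polynomial system with a scalar control and a single variation whose direction oscillates with phase proportional to $\log\log(1/s)$. The variation is made at an equilibrium, so it is freely movable. It is continuous in $s$, has finite order in the whole state, and has three derived vectors which positively span the plane of the cost and the constraint. Nevertheless the zero control is the unique minimizer. We know of no earlier example of this kind.

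The example also bears on local controllability. Beauchard and Marbach [2] derive the classical necessary conditions for scalar-input systems, and several new ones, from a *drift*, which confines the reachable set to a half-space up to higher order terms; see also [3]. Our system is not controllable with small $L^\infty$ controls and has no such drift.

The two theorems are stated in § 2, and the positive one is proved in § 3. In § 4 we define the system and prove that the zero control is minimal. The variation is constructed in § 5, and local controllability is discussed in § 6.

**2. The maximal principle for derived vectors.** Consider the system

$$\dot x=f(x,u),\qquad x(t^0)=x^0\in\mathbb R^n,\qquad u(t)\in\Omega\subseteq\mathbb R^l,\tag{2.1}$$

on a fixed interval $[t^0,t^e]$, with piecewise $C^\infty$ controls. We minimize $y_0(x(t^e))$ subject to $y_i(x(t^e))=0$ for $i=1,\dots,m$. The functions $f$ and $y=(y_0,\dots,y_m)$ are $C^\infty$, and the differentials $dy_i$ are independent. Let $u^0(t)$ and $x(t)$ be a reference control and trajectory, and put $x^e=x(t^e)$. A *multiplier* is a nonzero $\nu$ with $\nu_0\le0$, together with the solution of

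$$\dot\lambda=-\lambda\,\frac{\partial f}{\partial x}(x(t),u^0(t)),\qquad\lambda(t^e)=\sum_i\nu_i\,dy_i(x^e).\tag{2.2}$$

A *variation* at $t^1\in(t^0,t^e)$ is a family of admissible controls $v_{s,t}$ on $[t-s,t+s]$, defined for small $s>0$ and for $t$ near $t^1$. We require that their values lie in one compact subset of $\Omega$, and that $v_{s,t}$, extended by $u^0$, depend continuously on $s$ in $L^1$ for each $t$. Let $x(t+s)+\Delta(s,t)$ be the point to which $v_{s,t}$ steers $x(t-s)$. The variation has *order* $h\ge1$ if

$$|\Delta(s,t)|\le Cs^h\tag{2.3}$$

with $C$ independent of $s$ and $t$. A vector $b$ is its *derived vector along a sequence* $s_j\to0$ if

$$s_j^{-h}\Delta(s_j,t)\to b\qquad\text{as }j\to\infty\text{ and }t\to t^1.\tag{2.4}$$

THEOREM 2.1. *Suppose that $u^0$ is minimal, and let $\rho_j\to0$ be any positive sequence. Then there is a multiplier such that*

$$\lambda(t^1)\,b\le0\tag{2.5}$$

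*whenever $b$ is the derived vector of a variation of any order $h$, at any $t^1$, along a sequence satisfying*

$$s_j^h=O(\rho_j),\qquad\rho_j=o(s_j^{h-1}).\tag{2.6}$$

Take a variation of order $h$ in the sense of [10] which leaves the terminal time unchanged and is made at an interior time where the controls are smooth. After a rescaling of $s$ it is a variation as above. Its derived vector along every sequence is a positive multiple of its $h$th derivative. Since $s_j=\rho_j^{1/h}$ satisfies (2.6), the multiplier of Theorem 2.1 satisfies the HMP for all these variations. More generally, sequences with moderate gaps cause no difficulty.

COROLLARY 2.2. *If $u^0$ is minimal, then one multiplier satisfies (2.5) for all derived vectors, of all orders $h$, along decreasing sequences with $s_j^h=o(s_{j+1}^{h-1})$.*

*Proof.* Take $\rho_j=1/j$. Given such a sequence, let $\mu=\mu(j)$ be the first index with $s_\mu^h\le\rho_j$. For large $j$ we have $\rho_j<s_{\mu-1}^h=o(s_\mu^{h-1})$, so $s_{\mu(j)}$ satisfies (2.6). Q.E.D.

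The next theorem shows that in general the multiplier must depend on $(\rho_j)$, and that the exponent $h-1$ in (2.6) is the right one.

THEOREM 2.3. *For each $\delta\in(0,1)$ there are an integer $h$ and a system*

$$\dot x=a_0(x)+ua_1(x),\qquad x(0)=0,\qquad|u|\le1,\tag{2.7}$$

*with the following properties. The vector fields are polynomial with rational coefficients, $a_0(0)=0$, and two of the coordinates are denoted by $y_0$ and $y_1$.*

(i) *There is $T>0$ such that, for $0<t^e\le T$, every measurable control on $[0,t^e]$ which is not almost everywhere zero gives*

$$y_0(t^e)+8\,|y_1(t^e)|>0.\tag{2.8}$$

*Thus $u^0=0$ is the unique minimizer of $y_0(t^e)$ subject to $y_1(t^e)=0$.*

(ii) *There are constants $K>c>0$, $\omega>0$ and $\theta_0$ for which the following holds. For each $\kappa\in(0,1]$ there are controls $u_s\in C_c^\infty(0,s)$, defined for small $s>0$, continuous in $s$ in $L^1$ and bounded by $\kappa$, which steer $0$ in time $s$ to a point with*

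$$(y_0,y_1)=\tfrac12s^h\big(K\sin^2\theta(s)-c,\ \cos\theta(s)\big)+o(s^h),\qquad\theta(s)=\omega\log\log\frac1s+\theta_0,\tag{2.9}$$

*and with all other coordinates equal to zero.*

(iii) *For the problem in* (i), *the translates of $u_s$ form a variation of order $h$. There is a sequence $\rho_j\to0$ such that no multiplier satisfies (2.5) for all derived vectors of this variation along sequences with*

$$s_j^h=O(\rho_j),\qquad\rho_j=o(s_j^{h-1-\delta}).\tag{2.10}$$

*In particular, no multiplier satisfies (2.5) for all of its derived vectors.*

One terminal constraint is the smallest number for which this can happen.

**3. Proof of the principle.** Let $\Gamma_t$ be the flow of the reference control from time $t$ to time $t^e$. It is a diffeomorphism from a neighborhood of $x(t)$ to a neighborhood of $x^e$. Write $D_t$ for its derivative at $x(t)$. We first show that the effects of many short variations add up.

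LEMMA 3.1. *Fix finitely many variations. Suppose that members $v_{s,t}$ of them are inserted on disjoint intervals of total length $\ell$, and that their displacements satisfy $\sum|\Delta(s,t)|\le R$. If $\ell$ and $R$ are small, then the new trajectory ends at*

$$x^e+\sum D_{t+s}\Delta(s,t)+O(\ell R+R^2),\tag{3.1}$$

*with a constant independent of the number of insertions.*

*Proof.* Let $\tilde x$ be the new trajectory and $\tilde u$ its control, and put $\eta(t)=\Gamma_t(\tilde x(t))-x^e$. Then

$$\dot\eta=\frac{\partial\Gamma_t}{\partial x}(\tilde x)\,\big[f(\tilde x,\tilde u)-f(\tilde x,u^0)\big].$$

The right side vanishes outside the inserted intervals. On a fixed neighborhood of $\eta=0$ it is a bounded Lipschitz function of $\eta$, uniformly in $t$ and in the controls used.

By Gronwall's inequality, the passage across one interval is a map $\Phi$ with

$$|\Phi(\eta)-\Phi(0)-\eta|\le Cs|\eta|.$$

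Moreover,

$$\Phi(0)=\Gamma_{t+s}(x(t+s)+\Delta)-x^e=D_{t+s}\Delta+O(|\Delta|^2).$$

By induction, $|\eta|\le e^{C\ell}\sum|\Phi(0)|=O(R)$ at the ends of the intervals. Inside them $|\eta|=O(R+\ell)$, so $\eta$ stays in the neighborhood. Summing the increments gives (3.1). Q.E.D.

*Proof of Theorem* 2.1. Let $\mathcal C\subseteq\mathbb R^{m+1}$ be the convex cone generated by $0$ and the vectors $dy(x^e)D_{t^1}b$, where $b$ ranges over the derived vectors allowed by (2.6). Put $e=(-1,0,\dots,0)$.

If $e$ is not interior to $\mathcal C$, then there is $\nu\ne0$ with $\nu\sigma\le0\le\nu e$ for all $\sigma\in\mathcal C$. Then $\nu_0\le0$, and $\lambda(t)=\nu\,dy(x^e)D_t$ is the required multiplier.

Suppose that $e$ is interior to $\mathcal C$. Then it is interior to a simplex contained in $\mathcal C$. Barycentric coordinates give finitely many generators $\sigma^i$, a closed ball $B$ centered at $e$, and continuous functions $c_i\ge0$ on $B$ such that

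$$\sum_ic_i(\xi)\sigma^i=\xi,\qquad\xi\in B.$$

Let $\sigma^i$ come from the variation $v^i$ of order $h_i$ at $t^i$, along the sequence $(s_{ij})_j$. Let $R_j$ be the geometric mean of $\rho_j$ and $\min_is_{ij}^{h_i-1}$. By (2.6), for every $i$,

$$s_{ij}^{h_i}=o(R_j),\qquad R_j=o(s_{ij}^{h_i-1}).\tag{3.2}$$

Put $n_{ij}(\xi)=c_i(\xi)R_j/s_{ij}^{h_i}$. For each $i$, reserve $\lceil\max_Bn_{ij}\rceil$ intervals of length $2s_{ij}$. By (3.2) their total length tends to zero. We can therefore place all of them disjointly, and independently of $\xi$, so that those with index $i$ converge uniformly to $t^i$.

In the $\mu$th interval with index $i$, whose midpoint we call $t$, insert $v^i_{s,t}$ with

$$s=s_{ij}\min\{1,\max\{0,\ n_{ij}(\xi)-\mu+1\}\}.$$

Nothing is inserted if $s=0$. The resulting control is admissible and depends continuously on $\xi$ in $L^1$. Hence its endpoint $x_j(\xi)$ is continuous in $\xi$.

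For each $i$ there are $\lfloor n_{ij}(\xi)\rfloor$ insertions with $s=s_{ij}$, to which (2.4) applies. There is at most one other, and its displacement is $o(R_j)$ by (2.3) and (3.2). Lemma 3.1 now gives

$$y(x_j(\xi))=y(x^e)+R_j\xi+o(R_j)$$

uniformly on $B$. For large $j$ the map

$$\xi\mapsto e+\xi-R_j^{-1}\big(y(x_j(\xi))-y(x^e)\big)$$

therefore sends $B$ into itself. At a Brouwer fixed point we have $y(x_j(\xi))=y(x^e)+R_je$. The constraints are met and the cost is lower, which contradicts minimality. Q.E.D.

**4. The system and its minimizing trajectory.** We would like a system whose cost and constraint oscillate with phase $\omega\log\log(1/|r|)$, where $r$ is a small state variable. A polynomial cannot contain this function, so we make the control compute it. Two differential equations produce the two logarithms, and a third fixes their constants of integration. The cost contains the squares of the errors in these equations, together with a very small reward. Any control which makes the cost nonpositive must then solve the equations almost exactly.

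We first fix the parameters. Given $\delta$, choose an integer $k\ge1081/\delta$ and put

$$P=k+1081,\qquad h=60P+1.\tag{4.1}$$

Then $k>1081$ and $P\le(1+\delta)k$, so that

$$\frac h{h-1-\delta}=1+\frac{1+\delta}{60P-\delta}>1+\frac1{60k}.$$

Choose $\gamma<2$ and a rational $\omega>0$ with

$$1+\frac1{60k}<\gamma<e^{\pi/\omega}<\frac h{h-1-\delta}.\tag{4.2}$$

Then choose $\beta\in(0,\pi/4]$ and a positive integer $K$ with

$$\omega\log\gamma+2\beta<\pi,\qquad K\sin^2\beta\ge40.\tag{4.3}$$

The state consists of $w$, $y_0$, $y_1$, and five variables $X_1,\dots,X_5$ together with their first $k-1$ derivatives. Thus $n=5k+3$. The first equations are

$$\dot w=u,\qquad X_\alpha^{(k)}=w^{2\alpha-1},\qquad\alpha=1,\dots,5.\tag{4.4}$$

From now on $i=\sqrt{-1}$. We write $r=X_1$, $p=X_2$, $q=X_3$ and $\zeta=X_4+iX_5$. Define $E=(E_1,E_2,E_3)$ by

$$\begin{aligned}E_1&=\dot r\,(p,q,\zeta),\\E_2&=(r^4+p^2)\dot q-2r^4p\dot p,\\E_3&=(r^4+q)\dot\zeta-i\omega(r^4+\zeta)\dot q.\end{aligned}\tag{4.5}$$

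These are polynomials in the state. The last two equations are

$$\begin{aligned}\dot y_0&=|E|^2+r^{60}-4r^{58}p^2+r^{56}p^4+Kr^{50}p^2(\operatorname{Im}\zeta)^2,\\\dot y_1&=r^{54}p^2(r^4+\operatorname{Re}\zeta),\end{aligned}\tag{4.6}$$

where $|E|$ is the Euclidean norm. This is a system of the form (2.7).

For the rest of this section, consider a nonzero control on $[0,t^e]$, with $t^e\le T\le1/2$, such that $y_0(t^e)\le0$. If $y_0(t^e)>0$, then (2.8) is trivial. Integrals are over $[0,t^e]$ unless otherwise indicated.

The variables $w$, $X_\alpha$ and $\dot X_\alpha$ are bounded by $1/2$. Put $\varepsilon=\max|r|$. Since $r^{(k+1)}=u$, we have $0<\varepsilon\le T^{k+1}$. The symbols $O$ and $o$ refer to $\varepsilon\to0$ and are uniform in the control and in $t^e$. We can make $\varepsilon$ as small as we like by decreasing $T$.

The identity

$$r^{60}-4r^{58}p^2+r^{56}p^4=r^{56}(p^2-2r^2)^2-3r^{60}$$

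shows that $\int|E|^2\le3T\varepsilon^{60}$. By the Cauchy–Schwarz inequality,

$$\int|E|\le\varepsilon^{30}.\tag{4.7}$$

Where $r\ne0$, put

$$Z=1+\zeta/r^4,\qquad L=1+\log(1+p^2/r^4).$$

The first lemma says that the control has computed the phase.

LEMMA 4.1. *At every time at which $|r|\ge\varepsilon^2$, we have $Z=L^{i\omega}+O(\varepsilon^3)$.*

*Proof.* Let $J$ be the component of $\{t:|r(t)|>\varepsilon^3\}$ containing the time in question. Since $r(0)=0$, we have $|r|=\varepsilon^3$ at the left end of $J$. Hence $\int_J|\dot r|\ge\varepsilon^2/2$. By (4.7) and the definition of $E_1$, there is $t^*\in J$ with

$$|(p,q,\zeta)(t^*)|\le2\varepsilon^{28}.\tag{4.8}$$

On $J$ put $v=p^2/r^4$ and $I_1=q-r^4\log(1+v)$. Differentiation gives

$$\dot I_1=\frac{E_2}{r^4+p^2}-4r^3\dot r\Big[\log(1+v)-\frac v{1+v}\Big].$$

The bracket lies between $0$ and $\log(1+v)$, and $\log(1+v)\le\sqrt v=|p|/r^2$. The last term is therefore at most $4|\dot rp|\le4|E_1|$ in modulus, and so $\dot I_1=O(\varepsilon^{-12}|E|)$.

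Also $|I_1|\le|q|+r^2|p|$, which is $O(\varepsilon^{28})$ at $t^*$. By (4.7), $I_1=O(\varepsilon^{18})$ on $J$. Dividing by $r^4>\varepsilon^{12}$, we obtain

$$\ell:=1+q/r^4=L+O(\varepsilon^6)\qquad\text{on }J.\tag{4.9}$$

Since $L\ge1$, it follows that $\ell\ge1/2$, and hence

$$|\ell^{-i\omega}-1|\le\omega|\log\ell|\le2\omega|q|/r^4.\tag{4.10}$$

Next put $I_2=(r^4+\zeta)\ell^{-i\omega}-r^4$. Then

$$\dot I_2=\frac{\ell^{-i\omega}}{r^4\ell}\Big(E_3+4i\omega(r^4+\zeta)\frac{q\dot r}r\Big)+4r^3\dot r\,(\ell^{-i\omega}-1).$$

By (4.10) and $|q\dot r|\le|E_1|$, this is $O(|r|^{-5}|E|)=O(\varepsilon^{-15}|E|)$. Again by (4.10), $|I_2|\le|\zeta|+2\omega|q|$, which is $O(\varepsilon^{28})$ at $t^*$. Thus $I_2=O(\varepsilon^{15})$ on $J$, and

$$Z\ell^{-i\omega}-1=I_2/r^4=O(\varepsilon^3).$$

Together with (4.9) this proves the lemma. Q.E.D.

The second lemma says that the largest scale cannot be visited too briefly.

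LEMMA 4.2. *There is $c_k>0$, depending only on $k$, such that $\int r^{60}\ge c_k\,\varepsilon^{60+1/k}$.*

*Proof.* Extend $r$ by zero to $t<0$. On $(-\infty,t^e]$ we have $|r|\le\varepsilon$ and $|r^{(k)}|\le1$. The Landau–Kolmogorov inequality on a half-line,

$$\|\dot r\|_\infty\le C_k\|r\|_\infty^{1-1/k}\|r^{(k)}\|_\infty^{1/k},$$

gives $|\dot r|\le C_k\varepsilon^{1-1/k}$. So $|r|\ge\varepsilon/2$ on an interval of length $\varepsilon^{1/k}/(2C_k)$ which ends at a maximum point of $|r|$. This interval lies in $[0,t^e]$, because $r$ vanishes for $t\le0$. Q.E.D.

*Proof of Theorem* 2.3(i). Put $g=r^{58}p^2$ and $G=\int g$. Where $r\ne0$, we have $\dot y_1=g\operatorname{Re}Z$, and the last term of $\dot y_0$ is $Kg(\operatorname{Im}Z)^2$. Where $r=0$ these terms and $g$ vanish, so such times may be ignored. The assumption $y_0(t^e)\le0$ implies

$$\int\big(r^{60}+r^{56}p^4+Kg(\operatorname{Im}Z)^2\big)\le4G.\tag{4.11}$$

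In particular, by Lemma 4.2,

$$G\ge\tfrac14c_k\,\varepsilon^{60+1/k}.\tag{4.12}$$

Let $A$ be the set of times at which

$$\text{(a)}\ \ \frac{r^2}{40}\le p^2\le40r^2,\qquad\text{(b)}\ \ |\operatorname{Im}Z|\le\sin\beta,\qquad\text{(c)}\ \ |r|\ge\varepsilon^\gamma.$$

We first show that $A$ carries most of $G$. If (a) fails, then $40g\le r^{60}+r^{56}p^4$. If (b) fails, then $40g\le Kg(\operatorname{Im}Z)^2$ by (4.3). By (4.11), these two cases together contribute at most $G/10$. If (a) holds and (c) fails, then $g\le40\varepsilon^{60\gamma}$. This is $o(G)$, by (4.12) and the first inequality of (4.2). Hence

$$\int_{A^c}g\le\big(\tfrac1{10}+o(1)\big)G.\tag{4.13}$$

We next show that $\operatorname{Re}Z$ has one sign on $A$. By (a), $L=2\log(1/|r|)+O(1)$ on $A$, and by (c), $\varepsilon^\gamma\le|r|\le\varepsilon$. So all values of $\omega\log L$ on $A$ lie in one interval of length $\omega\log\gamma+o(1)$.

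Since $\gamma<2$, Lemma 4.1 applies on $A$. Together with (b), it shows that each of these values is within $\beta+o(1)$ of a multiple of $\pi$. By (4.3) the multiple is the same throughout $A$. Thus, for one choice of sign and for small $\varepsilon$,

$$\pm\operatorname{Re}Z\ge\cos\beta-o(1)\ge0.7\qquad\text{on }A.$$

Outside $A$ we have $|\dot y_1|\le(1+o(1))g$ if $|r|\ge\varepsilon^2$, by Lemma 4.1. If $|r|<\varepsilon^2$, then (4.6) gives $|\dot y_1|\le\varepsilon^{108}=o(G)$. Combining these estimates with (4.13), we find

$$|y_1(t^e)|\ge\big(0.7\cdot0.9-0.1-o(1)\big)G\ge G/2$$

when $T$ is small. On the other hand, $y_0(t^e)\ge\int r^{60}-4G>-4G$. This proves (2.8). Q.E.D.

**5. The oscillating variation.** We first find curves $\bar X$ along which $E=0$, without regard to (4.4). We then follow them closely with the single control. In this section $O$ and $o$ refer to $s\to0$.

LEMMA 5.1. *There are a compact set $S\subset(0,1)$ and curves $\bar X=\bar X_s:\mathbb R\to\mathbb R^5$, smooth in $(s,t)$ for small $s>0$ and supported in $sS$, with the following properties. First,*

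$$|\bar X^{(k)}|=O\big(s^{P-k}\log^k(1/s)\big).\tag{5.1}$$

*Second, the integrals of the right sides of (4.6) along $\bar X$ have the form (2.9), with $1<c<2$ and $\theta_0=\omega\log2P$.*

*Proof.* Choose $\chi_1,\chi_2\in C_c^\infty(0,1)$ with values in $[0,1]$, such that $\chi_1=1$ near the support of $\chi_2$ and the set $\{\chi_2=1\}$ is an interval of length $1/2$. Put $\varepsilon=s^P$, and define $\Lambda$ by $\sinh\Lambda=1/\varepsilon$. Let

$$\phi(t)=\Lambda\chi_2(t/s),\qquad\bar L=1+2\log\cosh\phi,$$

and set

$$\bar r=\varepsilon\chi_1(t/s),\qquad\bar p=\varepsilon^2\sinh\phi,\qquad\bar q=\varepsilon^4(\bar L-1),\qquad\bar\zeta=\varepsilon^4(\bar L^{i\omega}-1).$$

Off the support of $\phi$, the functions $\bar p,\bar q,\bar\zeta$ vanish identically, so $E=0$ there. Near that support, $\bar r=\varepsilon$ is constant, so $E_1=0$. There we also have

$$\bar r^4+\bar p^2=\varepsilon^4\cosh^2\phi,\qquad\dot{\bar q}=2\varepsilon^4\dot\phi\tanh\phi,\qquad\bar r^4+\bar q=\varepsilon^4\bar L,\qquad\bar r^4+\bar\zeta=\varepsilon^4\bar L^{i\omega},$$

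from which $E_2=E_3=0$.

As functions of $\phi\in[0,\Lambda]$, the quantities $\bar p,\bar q,\bar\zeta$ have derivatives of orders $1,\dots,k$ which are $O(\varepsilon)$. Also $\phi^{(d)}=O(\Lambda s^{-d})$, $\Lambda=O(\log(1/s))$ and $\bar r^{(k)}=O(\varepsilon s^{-k})$. The chain rule gives (5.1).

With $\psi=\sinh\phi/\sinh\Lambda$, the right sides of (4.6) are

$$\varepsilon^{60}\big[\chi_1(t/s)^{60}-4\psi^2+\psi^4+K\psi^2\sin^2(\omega\log\bar L)\big]\qquad\text{and}\qquad\varepsilon^{60}\psi^2\cos(\omega\log\bar L).$$

Here $0\le\psi\le1$, and $\psi(s\tau)\to0$ for every $\tau$ with $\chi_2(\tau)<1$. Where $\chi_2=1$ we have $\psi=1$ and

$$\bar L=1+\log(1+\varepsilon^{-2})=2P\log(1/s)+O(1),$$

so that $\omega\log\bar L=\theta(s)+o(1)$. Since $s\varepsilon^{60}=s^h$, dominated convergence gives (2.9), with $c=3-2\int_0^1\chi_1^{60}\in(1,2)$. Q.E.D.

The next lemma allows the five odd powers of $w$ to act as independent controls. Its proof uses repeated differences, as do the variations of [10, § 4].

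LEMMA 5.2. *For each $\kappa>0$ there is a smooth map $\xi\mapsto W_\xi$, from a neighborhood of $0\in\mathbb R^{5k}$ into a finite dimensional subspace of $C_c^\infty(0,1)$, such that $|W_\xi'|\le\kappa$ and*

$$\int_0^1\frac{(1-\tau)^d}{d!}\,W_\xi(\tau)^{2\alpha-1}\,d\tau=\xi_{\alpha d},\qquad1\le\alpha\le5,\quad0\le d<k.\tag{5.2}$$

*Proof.* Start with $V\in C_c^\infty(\mathbb R)$ equal to $e^\tau$ on some interval. Replace $V(\tau)$ by $V(\tau)-V(\tau-D)$, where $D$ exceeds the diameter of the support. The two terms have disjoint supports, so every odd power of $V$ undergoes the same difference operation. After $k$ such steps, every odd power is orthogonal to the polynomials of degree less than $k$.

An affine change of $\tau$ and multiplication by a small constant now give $W_0\in C_c^\infty(0,1)$, with $|W_0'|\le\kappa/2$, which satisfies (5.2) for $\xi=0$.

On some interval $W_0$ is a nonconstant exponential. Hence the $5k$ functions $(1-\tau)^dW_0^{2\alpha-2}$ are linearly independent. The derivative at $W_0$ of the map defined by the left side of (5.2) is therefore onto, and it is an isomorphism on some $5k$-dimensional subspace of $C_c^\infty(0,1)$. The inverse function theorem completes the proof. Q.E.D.

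*Proof of Theorem* 2.3(ii). Put $\sigma=s^{120}$. Divide $[0,s]$ into $\lfloor s/\sigma\rfloor$ cells of length $\sigma$, followed by a last piece of length $\sigma'<\sigma$. For small $s$, the curve $\bar X$ vanishes on $[s-2\sigma,s]$. On the cell $[t',t'+\sigma]$ define

$$w(t'+\sigma\tau)=\sigma W_\xi(\tau),\qquad\xi_{\alpha d}=\sigma^{1-2\alpha}\int_0^1\frac{(1-\tau)^d}{d!}\,\bar X_\alpha^{(k)}(t'+\sigma\tau)\,d\tau.\tag{5.3}$$

Since $\sigma^9=s^{1080}$ and $P-k=1081$, the bound (5.1) gives $|\xi|=O(s\log^k(1/s))$. So Lemma 5.2 applies for small $s$. On the last piece, if $\sigma'>0$, use $w(t'+\sigma'\tau)=\sigma'W_0(\tau)$. Put $u_s=\dot w$. This control belongs to $C_c^\infty(0,s)$ and is bounded by $\kappa$.

The control depends continuously on $s$ in $L^1$. This is clear except at the values of $s$ for which $s/\sigma$ is an integer. As such a value is approached from one side, the last piece shrinks to a point. From the other side it grows to a full cell carrying $W_0$, and this is what (5.3) prescribes for a cell on which $\bar X=0$.

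By (5.2) and (5.3), the functions $X_\alpha^{(k)}=w^{2\alpha-1}$ and $\bar X_\alpha^{(k)}$ have the same moments of degree less than $k$ on each cell and on the last piece. By Taylor's formula with integral remainder, $X$ and $\bar X$ agree, together with their first $k-1$ derivatives, at every division point. In particular, all coordinates other than $y_0$ and $y_1$ vanish at time $s$.

Between division points, $X^{(k)}-\bar X^{(k)}=O(\sigma)$. Integrating, we get

$$|X-\bar X|+|\dot X-\dot{\bar X}|=O(\sigma^k).$$

The right sides of (4.6) are polynomials in $X$ and $\dot X$. Their integrals along $X$ and along $\bar X$ therefore differ by $O(s\sigma^k)=O(s^{120k+1})$. This is $o(s^h)$, because $k>1081$ implies $120k>60P$. Lemma 5.1 now gives (2.9), and $K\ge40>c$. Q.E.D.

*Proof of Theorem* 2.3(iii). Let $v_{s,t}$ be zero on $[t-s,t]$ and the translate of $u_s$ on $[t,t+s]$. The reference trajectory is an equilibrium, so $\Delta(s,t)$ does not depend on $t$. By (ii), this is a variation of order $h$ at every interior time.

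For large $j$, define $s_j>s_j'>s_j''$ by

$$\theta(s_j)=2\pi j,\qquad\theta(s_j')=2\pi j+\pi/2,\qquad\theta(s_j'')=2\pi j+\pi.$$

The derived vectors along these three sequences lie in the $(y_0,y_1)$-plane and are, respectively,

$$\tfrac12(-c,\,1),\qquad\tfrac12(K-c,\,0),\qquad\tfrac12(-c,\,-1).\tag{5.4}$$

They positively span that plane. The vector fields do not depend on $y_0$ or $y_1$, so the corresponding components of $\lambda(t)$ are the constants $\nu_0$ and $\nu_1$. If (2.5) holds for all three vectors, then $\nu=0$.

Finally, put $\rho_j=s_j^h$. All three sequences satisfy the first condition in (2.10). Since $\log s_j''=e^{\pi/\omega}\log s_j$, we have

$$\frac{\rho_j}{(s_j'')^{h-1-\delta}}=s_j^{\,h-e^{\pi/\omega}(h-1-\delta)}\to0$$

by the last inequality of (4.2). So all three satisfy the second condition as well. Q.E.D.

**6. Local controllability.** The system (2.7) is *small-time locally controllable* if, for every $t>0$, the origin is interior to the set of points reachable from it in time $t$. The obstructions in [2] are obtained from a nonzero linear form $\mathbb P$ and an exponent $\beta'>1$ such that

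$$\mathbb P\,x(t)\ge-C|x(t)|^{\beta'}\tag{6.1}$$

for all small times and all small controls; see [2, Definition 1.16 and Remark 1.18]. For controls which are small in $L^\infty$, our system has no such inequality, even with $o(|x|)$ in place of $|x|^{\beta'}$.

COROLLARY 6.1. *The system* (4.4)–(4.6) *is not small-time locally controllable. Nevertheless, for every $\kappa\in(0,1]$ and every nonzero linear form $\mathbb P$ on the state space, there are $c'>0$ and nonzero points $x_j\to0$ such that*

$$\mathbb P\,x_j\le-c'|x_j|,$$

*and $x_j$ is reached from the origin, with $|u|\le\kappa$, in a time which tends to zero.*

*Proof.* By (2.8), the open cone $y_0<-8|y_1|$ cannot be reached in any time $t\le T$. For the second assertion, it suffices to show that the limiting directions of such points $x_j$ positively span the state space.

The vectors (5.4) positively span the $(y_0,y_1)$-plane. The controls $u=\pm\kappa$ on $[0,s]$ give $w=\pm\kappa s$ and all other coordinates $O(s^2)$. This supplies both directions of the $w$-axis.

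Next take $w(t)=sW_\xi(t/s)$, where $\xi$ is fixed and small and has just one nonzero entry $\xi_{\alpha d}$, of either sign. At time $s$,

$$X_\alpha^{(k-1-d)}=\xi_{\alpha d}\,s^{2\alpha+d},$$

and the other coordinates in (4.4) vanish. Throughout $[0,s]$, both $X$ and $\dot X$ are $O(s^k)$. The polynomials in (4.6) have no constant or linear terms, so $y_0$ and $y_1$ are $O(s^{2k+1})$. This is $o(s^{2\alpha+d})$, because $2\alpha+d\le k+9<2k+1$. Thus both directions of every remaining axis occur. Q.E.D.

*Example* 6.1. The large dimension was needed only to use a single control and to approach the exponent $h-1$. A smaller system already has no common multiplier. Replace (4.4) by

$$\ddot X_\alpha=u_\alpha,\qquad|u_\alpha|\le1,\qquad\alpha=1,\dots,5,$$

and keep (4.5) and (4.6), with $\omega=1$ and $K=80$. This system has twelve states.

The argument of § 4 applies with $k=2$, $\gamma=3/2$, $\beta=\pi/4$ and $\varepsilon\le T^2$. If $r\equiv0$, then $y_0(t^e)\ge0$ directly. Hence $y_0+8|y_1|\ge0$ for small times, and the zero control is minimal subject to $y_1=0$.

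The curves of Lemma 5.1, with $P=3$, have second derivatives tending to zero by (5.1). They are therefore admissible as they stand. They give a variation of order $h=181$ with the derived vectors (5.4).

**7. Conclusion.** For continuous and movable variations, the existence of the leading derivative in the HMP can be replaced by the condition (2.6) on scales. It cannot simply be omitted, even for a polynomial system with one control and one terminal constraint. Nor can the exponent $h-1$ in (2.6) be lowered by any fixed amount.

In our examples the order $h$ grows as $\delta$ decreases, so we have not shown that the exponent is sharp for each individual $h$. We also do not know the smallest order or the smallest dimension in which a common multiplier can fail to exist.
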